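# A Short Proof of Recursive Feasibility for Robust Nonlinear MPC via Disturbance Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller can certify safety only while its optimization problem stays feasible. We give a short, self-contained proof of the main theorem of Leeman, Köhler and Zeilinger: their nonlinear disturbance-feedback controller is recursively feasible and robustly satisfies its constraints. We assume their terminal condition and their model-error bound. As in their proof, this bound must include the disturbance and hold at the linearization points available to the optimizer. The idea is to read the decision variables as affine maps of a disturbance sequence. A new feasible point is then obtained by appending one stage and fixing one argument. We also show by example that their second result, input-to-state stability with respect to the external disturbance, is false as stated, and we prove a version whose input includes the linearization error.

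## I. Introduction

Robots and spacecraft have to respect state and input limits although their models are inexact. Robust model predictive control (MPC) addresses this by planning over feedback policies and replanning after each measurement. The resulting guarantee rests on recursive feasibility: every state that the plant can reach must again admit a plan.

For linear systems, affine disturbance feedback [1], or equivalently system level synthesis [2], makes the search over policies convex. Recursive feasibility follows by keeping the tail of the previous policy and appending a terminal controller [1], [3]. Sieber et al. [4] treat parametric uncertainty by reconstructing an equivalent additive disturbance from the measured state. In stochastic MPC, Bartos et al. [5] condition the previous policy on the realized disturbance.

For nonlinear systems, the finite-horizon method of [6] optimizes a nominal trajectory together with a feedback and a bound on the linearization error. Leeman, Köhler and Zeilinger [7] add an auxiliary linear trajectory and obtain recursive feasibility [7, Thm. 1]. Their proof is the only one known to us. It writes out shifted response matrices and a corrected auxiliary trajectory, and verifies the recursions for both. It then establishes inclusions between old and new reachable sets, a terminal inclusion, and a separate norm estimate for the linearization radii.

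**Contribution:** We show that the classical tail argument of [1], [3] proves [7, Thm. 1] directly. The controller, the equivalent disturbance and the resulting candidate solution are those of [7]. What we simplify is the proof that this candidate is feasible.

- The constraints of [7], including the matrix-norm bound on the linearization radii, are *equivalent* to conditions on individual disturbance sequences (Prop. 1). For polytopic constraints this is standard, see [1], [8] and [9, Prop. 4].
- Such conditions persist when the first disturbance is fixed. Under the error bound and terminal condition (Assumptions 1 and 2), this gives recursive feasibility and constraint satisfaction (Thm. 1). No shifted matrices, reachable sets or norm estimates are needed.
- The input-to-state stability (ISS) claim [7, Thm. 2] fails for a scalar system (Sec. V-B). With the terminal cost of [7] and exact minimization, ISS holds with respect to the equivalent disturbance (Thm. 2).

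The printed error bound in [7] needs two corrections, without which no proof is possible. Remark 1 states them.

**Notation:** We write $(a,b)$ for vertical and $[a,b]$ for horizontal concatenation. Absolute values and inequalities between vectors are componentwise. For a matrix, $\|M\|_\infty$ is the largest 1-norm of a row. The unit cube $[-1,1]^{n_x}$ is denoted by $\mathcal B$, its $N$-fold product by $\mathcal B^N$, and the Minkowski sum by $\oplus$.

## II. Problem Setup

As in [7], the plant is
$$x(t+1)=f(x(t),u(t))+E(x(t),u(t))\,w(t),\qquad w(t)\in\mathcal B, \tag{1}$$
with measured state $x(t)\in\mathbb R^{n_x}$ and input $u(t)\in\mathbb R^{n_u}$. The map $f$ is twice continuously differentiable with $f(0,0)=0$, and $E(x,u)$ is an invertible matrix. The pair $(x(t),u(t))$ must stay in the compact polytope
$$\mathcal C=\{(x,u)\mid c_i^\top(x,u)+b_i\le0,\ i=1,\dots,n_c\}, \tag{2}$$
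which contains the origin.

The controller uses a horizon $T\ge1$ and a terminal polytope
$$\mathcal X_f=\{x\mid c_{i,f}^\top x+b_{i,f}\le0,\ i=1,\dots,n_f\},\qquad 0\in\operatorname{int}\mathcal X_f .$$
The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and the terminal cost is $\ell_f(x)=x^\top Px$.

## III. Nonlinear Robust Predictions as Affine Maps

Section III-A recalls the optimization problem of [7]. Section III-B restates its constraints for one disturbance sequence at a time.

### A. Finite-horizon problem

Let $A(z,v)$ and $B(z,v)$ be the Jacobians of $f$ with respect to $x$ and $u$ at $(z,v)$. Let $\mathcal Z\subseteq\mathbb R^{n_x+n_u}$, with $0\in\mathcal Z$, be the set of permitted linearization points.

**Assumption 1.** There is a function $\sigma$ with values in $\mathbb R^{n_x}$ such that
$$\bigl|f(x,u)+E(x,u)w-f(z,v)-A(z,v)(x-z)-B(z,v)(u-v)\bigr|\le\sigma(z,v,\tau) \tag{3}$$
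whenever $(x,u)\in\mathcal C$, $(z,v)\in\mathcal Z$, $w\in\mathcal B$ and $\|(x-z,u-v)\|_\infty\le\tau$.

The decision variables are a nominal trajectory $(z_k,v_k)$, radii $\tau_k$, vectors $\psi_k=(\psi_k^x,\psi_k^u)$, and matrices $\Phi_{k,j}=(\Phi^x_{k,j},\Phi^u_{k,j})$ with $n_x$ columns. At $k=T$ only the state components are present. We abbreviate
$$A_k=A(z_k,v_k),\qquad B_k=B(z_k,v_k),\qquad \Sigma_k=\operatorname{diag}\sigma(z_k,v_k,\tau_k).$$
At a state $x$, the problem [7, Eq. (22)] is to minimize
$$\sum_{k=0}^{T-1}\ell(z_k+\psi^x_k,\,v_k+\psi_k^u)+\ell_f(z_T+\psi_T^x) \tag{4a}$$
subject to the following constraints, for all $0\le k<T$, $0\le j<k$ and all $i$:
$$z_{k+1}=f(z_k,v_k),\quad (z_k,v_k)\in\mathcal Z,\quad \psi_0^x=x-z_0,\quad z_T=0, \tag{4b}$$
$$\psi^x_{k+1}=A_k\psi_k^x+B_k\psi_k^u,\quad \Phi^x_{k+1,j}=A_k\Phi^x_{k,j}+B_k\Phi^u_{k,j},\quad \Phi^x_{k+1,k}=\Sigma_k, \tag{4c}$$
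$$c_i^\top(z_k+\psi_k^x,\,v_k+\psi_k^u)+b_i+\sum_{j<k}\|c_i^\top\Phi_{k,j}\|_1\le0, \tag{4d}$$
$$\bigl\|[\psi_k,\Phi_{k,0},\dots,\Phi_{k,k-1}]\bigr\|_\infty\le\tau_k, \tag{4e}$$
$$c_{i,f}^\top\psi_T^x+b_{i,f}+\sum_{j<T}\|c_{i,f}^\top\Phi^x_{T,j}\|_1\le0. \tag{4f}$$

**Remark 1 (Relation to the printed statement).** The proof in [7] applies (3) at the optimizer's $(z_0,v_0)$ to define its equivalent disturbance. We have made explicit the two things this requires.

(i) The term $E(x,u)w$ is missing from [7, Eq. (9)], although that assumption refers to the true system and quantifies over $w$. Without the term, $\sigma=0$ would be allowed for every linear $f$, however large $E$ is.

(ii) In [7], the bound is stated for $(z,v)\in\mathcal C$, but the nominal trajectory is not confined to $\mathcal C$. Section V-A shows that the theorem fails if this mismatch is kept. We cover both ways of removing it: $\mathcal Z=\mathbb R^{n_x+n_u}$ gives exactly the printed optimization problem, and $\mathcal Z=\mathcal C$ gives exactly the printed domain of the bound.

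### B. Pointwise form of the constraints

We regard $\psi$ and $\Phi$ as the coefficients of the maps
$$\Delta x_k=\psi_k^x+\sum_{j<k}\Phi^x_{k,j}d_j,\qquad \Delta u_k=\psi_k^u+\sum_{j<k}\Phi^u_{k,j}d_j, \tag{5}$$
with arguments $d_j\in\mathcal B$. Choosing $\psi$ and $\Phi$ is the same as choosing arbitrary affine maps $\Delta x_k,\Delta u_k$ of $(d_0,\dots,d_{k-1})$. In particular, $\Delta x_0$ and $\Delta u_0$ are constant.

A *plan of length $N\ge0$ from $x$* consists of such maps and of constants $z_k,v_k,\tau_k$, with $x=z_0+\Delta x_0$, that satisfy the following for every $d=(d_0,\dots,d_{N-1})\in\mathcal B^N$. At each stage $0\le k<N$,
$$z_{k+1}=f(z_k,v_k),\qquad (z_k,v_k)\in\mathcal Z, \tag{6a}$$
$$\Delta x_{k+1}=A_k\Delta x_k+B_k\Delta u_k+\Sigma_kd_k, \tag{6b}$$
$$(z_k+\Delta x_k,\,v_k+\Delta u_k)\in\mathcal C, \tag{6c}$$
$$\|(\Delta x_k,\Delta u_k)\|_\infty\le\tau_k, \tag{6d}$$
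and at the end,
$$z_N=0,\qquad \Delta x_N\in\mathcal X_f. \tag{7}$$

**Proposition 1.** Under the identification (5), the feasible points of (4) at $x$ are exactly the plans of length $T$ from $x$.

*Proof.* The conditions (4b) appear unchanged in the definition of a plan. Two affine maps agree on a cube if and only if their coefficients agree, so (4c) is equivalent to (6b). For a scalar $a$ and a vector $g$,
$$\max_{\|d\|_\infty\le1}(a+g^\top d)=a+\|g\|_1,\qquad \max_{\|d\|_\infty\le1}|a+g^\top d|=|a|+\|g\|_1 .$$
The first identity, applied to each inequality defining $\mathcal C$ and $\mathcal X_f$, shows that (4d) is equivalent to (6c), and (4f) to $\Delta x_T\in\mathcal X_f$. The second, applied to each row of (5), shows that (4e) is equivalent to (6d). ∎

## IV. Closed-Loop Analysis

This section proves the main theorem and then examines stability. At time $t$, the controller selects a feasible point of (4) at $x(t)$, for instance a minimizer as in [7], and applies
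$$u(t)=v_0+\psi_0^u. \tag{8}$$

### A. Recursive feasibility

Let $K_f$ be a gain for which $A_{cl}=A(0,0)+B(0,0)K_f$ is Schur stable, and set
$$\tau_f=\max_{x\in\mathcal X_f}\|(x,K_fx)\|_\infty,\qquad \Sigma_f=\operatorname{diag}\sigma(0,0,\tau_f).$$

**Assumption 2.** $A_{cl}\mathcal X_f\oplus\Sigma_f\mathcal B\subseteq\mathcal X_f$ and $\mathcal X_f\times K_f\mathcal X_f\subseteq\mathcal C$.

**Theorem 1** ([7, Thm. 1], read as in Remark 1). Let Assumptions 1 and 2 hold, and let (4) be feasible at $x(0)$. For every disturbance sequence in $\mathcal B$ and every selection of feasible points, the closed loop (1), (8) has the following properties at all $t\ge0$: problem (4) is feasible at $x(t)$, and $(x(t),u(t))\in\mathcal C$.

*Proof.* By Proposition 1, the point selected at time $t$ is a plan of length $T$ from $x(t)$. Condition (6c) at $k=0$ says that $(x(t),u(t))\in\mathcal C$. By induction, it remains to find a plan of length $T$ from $x(t+1)$.

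**1) Locate the next state.** By (6a), (6c) and (6d) at $k=0$, the bound (3) applies at $(z_0,v_0,\tau_0)$. The vector inside its absolute value therefore equals $\Sigma_0\bar w$ for some $\bar w\in\mathcal B$. With (6b), this gives
$$x(t+1)=z_1+A_0\Delta x_0+B_0\Delta u_0+\Sigma_0\bar w=z_1+\Delta x_1(\bar w). \tag{9}$$

**2) Append a stage.** Any plan of length $N$ extends to length $N+1$ by
$$v_N=0,\quad \tau_N=\tau_f,\quad \Delta u_N=K_f\Delta x_N,\quad z_{N+1}=0,\quad \Delta x_{N+1}=A_{cl}\Delta x_N+\Sigma_fd_N .$$
Indeed, (6a) and (6b) hold at $k=N$ because $z_N=0$, $f(0,0)=0$ and $0\in\mathcal Z$. Since $\Delta x_N\in\mathcal X_f$, the definition of $\tau_f$ gives (6d), and Assumption 2 gives (6c) and $\Delta x_{N+1}\in\mathcal X_f$. Extend the selected plan in this way to length $T+1$.

**3) Fix the first argument.** Set $d_0=\bar w$ and discard stage $0$. For $k\ge1$, the maps $\Delta x_k,\Delta u_k$ become affine maps of $(d_1,\dots,d_{k-1})$, and the constants $z_k,v_k,\tau_k$ are unchanged. The conditions of stages $1,\dots,T$ and the end condition hold for all $d$, hence for those with $d_0=\bar w$. Lowering all indices by one gives a plan of length $T$. By (9), it starts from $x(t+1)$. ∎

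**Remark 2.** In terms of the extended plan, the new plan has coefficients $\psi_{k+1}+\Phi_{k+1,0}\bar w$ and $\Phi_{k+1,j+1}$. This is the candidate in the appendix of [7], where $\Phi_{k,0}$ in its definition should read $\Phi_{k+1,0}$. Each property verified there, whether a recursion, a set inclusion or the radius estimate, is an instance of the single restriction in Step 3.

### B. Stability

Nothing below is needed for Theorem 1. Let $\bar w(t)$ be the equivalent disturbance in (9). Then $\Sigma_0\bar w(t)$ is the sum of $E(x(t),u(t))w(t)$ and the linearization error, so it need not vanish when $w(t)=0$. The decrease estimate in [7, Thm. 2] omits the second contribution. The estimate becomes correct with $\bar w$ in place of $w$.

**Assumption 3.** $A_{cl}^\top PA_{cl}-P+Q+K_f^\top RK_f\preceq0$.

**Theorem 2.** Let the conditions of Theorem 1 and Assumption 3 hold. Suppose that the point selected at each time $t$ is a global minimizer of (4), with cost $V_t$. Then there are constants $\alpha,\beta,\gamma>0$, depending only on the problem data, such that
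$$\alpha\|x(t)\|_2^2\le V_t\le\beta\|x(t)\|_2^2,\qquad V_{t+1}-V_t\le-\alpha\|x(t)\|_2^2+\gamma\|\bar w(t)\|_\infty .$$
That is, $V_t$ is an ISS Lyapunov function with respect to $\bar w$.

*Proof.* Assumption 3 and the stability of $A_{cl}$ imply $P\succeq0$. The cost (4a) of a plan is the cost of its trajectory at $d=0$. For length $T$ it lies in $[0,\gamma]$, where $\gamma=T\max_{\mathcal C}\ell+\max_{\mathcal X_f}\ell_f$. By Assumption 3, Step 2 never increases the cost.

The lower bound holds with $\alpha=\lambda_{\min}(Q)$. For $x\in\mathcal X_f$, apply Step 2 $T$ times to the plan of length zero with $z_0=0$ and $\Delta x_0=x$. The result costs at most $x^\top Px$. Outside $\mathcal X_f$ we have $\|x\|_2\ge r$ for some fixed $r>0$. Hence the upper bound holds with $\beta=\max\{\|P\|_2,\gamma/r^2\}$.

For $\delta\in\mathcal B$, let $G(\delta)$ be the cost of the plan produced by Step 3 with $d_0=\delta$. The function $G$ is convex, takes values in $[0,\gamma]$, and satisfies $G(0)\le V_t-\ell(x(t),u(t))$. If $s=\|\bar w\|_\infty>0$, then
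$$V_{t+1}\le G(\bar w)\le(1-s)G(0)+sG(\bar w/s)\le V_t-\ell(x(t),u(t))+\gamma s .$$
If $s=0$, the same bound follows from $V_{t+1}\le G(0)$. ∎

## V. Examples

Two scalar examples justify our departures from the text of [7]. The first concerns the domain of the error bound, and the second concerns stability. Both use $\mathcal C=[-1,1]^2$, $\mathcal X_f=[-\tfrac12,\tfrac12]$, $E=\tfrac14$ and any $T\ge1$. In both, $\sigma$ is the function proposed in [7, Rem. 1].

### A. Linearizing where the bound is not valid

Let $f(x,u)=\chi(u)(2x+u)$, where $\chi$ is smooth, equals $1$ on $[-2,2]$ and vanishes on $[3,\infty)$. With $\sigma=\tfrac14$, the bound (3) holds for all $(z,v)\in\mathcal C$. With $K_f=-2$ we have $A_{cl}=0$, and Assumption 2 holds.

Suppose that (4) nevertheless leaves the nominal trajectory unrestricted. At $x=1$, choose
$$(z_0,v_0)=(0,4),\qquad (\Delta x_0,\Delta u_0)=(1,-4),\qquad \tau_0=4 .$$
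Then $z_1=0$, $A_0=B_0=0$ and $\Delta x_1=d_0/4\in\mathcal X_f$. This is a plan of length one. Step 2, which does not use Assumption 1, extends it to length $T$. So (4) is feasible at $x(0)=1$.

However, for $w(0)=1$ every admissible input gives $x(1)=2+u(0)+\tfrac14\ge\tfrac54$. Both conclusions of Theorem 1 fail.

### B. Failure of ISS with respect to $w$

Let
$$f(x,u)=x+u+u^2,\qquad \sigma=\tau^2+\tfrac14,\qquad K_f=-1,\qquad Q=R=1,\qquad P=2 .$$
The error in (3) is $(u-v)^2+w/4$, so Assumption 1 holds for both $\mathcal Z=\mathbb R^2$ and $\mathcal Z=\mathcal C$. Since $A_{cl}=0$ and $\tau_f=\Sigma_f=\tfrac12$, Assumptions 2 and 3 hold as well.

At $x=s^2$ with $0<s\le\tfrac12$, choose
$$(z_0,v_0)=(s-s^2,\,-s)\in\mathcal C,\qquad (\Delta x_0,\Delta u_0)=(2s^2-s,\ s),\qquad \tau_0=s .$$
Then $z_1=0$, $|\Delta x_0|\le s$, the applied input is $v_0+\Delta u_0=0$, and
$$\Delta x_1=(2s^2-s)+(1-2s)s+(s^2+\tfrac14)d_0=(s^2+\tfrac14)d_0\in\mathcal X_f .$$
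Step 2 extends this to a plan of length $T$ with cost $x^2$. Every feasible point with applied input $u$ costs at least $x^2+u^2$. Hence this plan is optimal, and every minimizer applies $u=0$.

Since $f(x,0)=x$, each $x\in(0,\tfrac14]$ is an equilibrium of the closed loop when $w\equiv0$. The origin is therefore not even locally attractive, which contradicts [7, Thm. 2]. The optimizer has selected a linearization point at which the linear model predicts a return to the origin without any input.

## VI. Conclusion

We proved recursive feasibility and robust constraint satisfaction for the controller of [7], given its terminal condition and an error bound valid at all permitted linearization points. Once the constraints are read pointwise in the disturbance, it suffices to append the terminal controller and fix the first disturbance. Under the usual terminal cost condition and exact minimization, the same two operations give ISS with respect to the equivalent disturbance. ISS with respect to the external disturbance alone does not hold in general.
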